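# Iteration Complexity of ADMM for Sparse Composite Quantile Regression with Constant and Alternating Augmentation Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Gu and Zou proposed an ADMM algorithm for penalized composite quantile regression with $n$ observations, $p$ covariates and $K$ quantile levels. We determine how far tuning its augmentation parameter can improve it. We consider the lasso penalty, the start at the zero fit, and centered designs with a well-conditioned row Gram matrix and bounded sparse eigenvalues.

First, if the parameter never grows by more than a factor $\kappa$, no variable is selected for order $\sqrt{\lambda Kp/\kappa}$ iterations, where $\lambda$ is the penalty level. This holds for every response. For a constant parameter and $\log p=n^{\gamma}$, the count is exponential in $n^\gamma$.

Second, alternating between two values and averaging the iterates attains the order $\sqrt{Kp/\kappa}$ at fixed penalty level, accuracy and solution size, for $\kappa$ up to order $p/(n^2K)$. At the largest such $\kappa$, the count no longer depends on $p$.

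Third, for independent normal covariates and errors, with fixed sparsity and $K$ and with $p\ge\kappa n^3$, we determine up to a factor $\log^2n$ how the estimation error falls as it approaches the statistical rate.

## I. Introduction

Composite quantile regression (CQR, [2]) combines several check losses to estimate a linear model efficiently without moment assumptions. Gu and Zou [1] developed its theory in ultrahigh dimensions, where $\log p$ may be a power of $n$. To compute the estimator they designed an alternating direction method of multipliers (ADMM, [3]) with closed-form updates. They did not analyze the number of iterations. We show that it grows at least like $\sqrt p$ for every constant augmentation parameter $\sigma$, on a class of designs that includes the Gaussian models of their simulations when $p/n$ is large.

General theory gives averaged ADMM iterates an error of order $1/r$ after $r$ iterations, with a constant that depends on a primal–dual solution [4]. The lower bounds of [5]–[7] use specially constructed problems. Local linear rates are governed by principal angles [8], [9], which do not describe the initial phase. Varying $\sigma$ is common in practice, but the standard guarantee requires summable changes [10]. Other algorithms reach statistical precision quickly for smooth or smoothed losses [14]–[16]. We know of no earlier bound that relates the iteration count of this ADMM to the dimension and to the permitted variation of $\sigma$.

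We make three contributions. Firstly, we prove a lower bound for every response and every choice of $\sigma_1,\sigma_2,\dots$ of a given range. Secondly, we show that a schedule of period two with averaging matches it. In ultrahigh dimensions this reduces an exponential iteration count to a polynomial in $n$, without changing the updates. Lastly, we prove bounds on the estimation error that match up to logarithms in a Gaussian model. Three further propositions treat preconditioning, unaveraged iterates and the stopping rule of [1].

Some ingredients have precedents. Nonconstant steps accelerate alternating direction methods for commuting linear operators [11], and also gradient descent [12]. Stagnation while a dual variable accumulates is known for linearized Bregman iterations [13]. Our proofs use the primal–dual form of ADMM [17], the averaging argument for Arrow–Hurwicz iterations [18], and control of iterates through sparse eigenvalues, as in [15].

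Section II describes the algorithm. Section III contains the main results and Section IV the three propositions. Section V discusses their scope. Proofs are in Section VI and the appendix.

## II. The Algorithm and Its Schedules

Let $X\in\mathbb R^{n\times p}$ have centered columns $X_j$, as in Remark 5 of [1]. Fix levels $0<\tau_1<\dots<\tau_K<1$, and let $\rho_\tau(z)=z\{\tau-I(z<0)\}$. Define

$$Y=y1_K^T,\qquad \Phi(\alpha,\beta)=1_n\alpha^T+X\beta1_K^T,\qquad \ell(Z)=\frac1{nK}\sum_{i,k}\rho_{\tau_k}(z_{ik}).$$

The CQR lasso minimizes $\Psi(\alpha,\beta)=\ell(Y-\Phi(\alpha,\beta))+\lambda\|\beta\|_1$. Norms without subscripts are Euclidean or Frobenius norms. The augmented Lagrangian is

$$L_\sigma=\ell(Z)+\lambda\|\gamma\|_1-\langle a,Z+\Phi-Y\rangle-\langle b,\gamma-\beta\rangle+\frac\sigma2\big\{\|Z+\Phi-Y\|^2+\|\gamma-\beta\|^2\big\}.$$

Iteration $t$ minimizes $L_{\sigma_t}$ over $(\alpha,\beta)$, then over $(Z,\gamma)$, and sets

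$$a^t=a^{t-1}-\sigma_t(Z^t+\Phi^t-Y),\qquad b^t=b^{t-1}-\sigma_t(\gamma^t-\beta^t).\tag{1}$$

For constant $\sigma_t$ this is Algorithm 1 of [1], with the signs of the multipliers reversed. The selected variables are the support of $\gamma^t$. The matrix inverted in the first step does not involve $\sigma_t$, so varying $\sigma_t$ has no extra cost.

Unless stated otherwise, we start at the zero fit: $Z^0=Y$ and $\gamma^0=b^0=0$, $a^0=0$.

A schedule has *range* $\kappa\ge1$ if $\sigma_{t'}\le\kappa\sigma_t$ whenever $t\le t'$. Constant and decreasing schedules have range one. Throughout,

$$N=\sqrt{Kp/\kappa}.$$

We use two conditions on the design.

**(D1)** The eigenvalues of $G=XX^T$ on $1_n^\perp$ lie in $[p/2,2p]$.

**(D2)** We have $0<\lambda\le1$. For some $M\ge1$, $\|X_J\|_{\rm op}^2\le Mn$ for every set $J$ of at most $k_0=\lceil256M/\lambda^2\rceil$ columns.

Suppose that before centering the rows are independent $N(0,\Sigma)$, where $\Sigma$ has unit diagonal and bounded operator norm. Standard matrix concentration [19] gives $\|G-pI\|_{\rm op}\le C\sqrt{np}$ on $1_n^\perp$ with probability tending to one. Thus (D1) holds when $p/n$ is large. A union bound over $J$ gives (D2), with constant $M$, when $C_1\sqrt{\log p/n}\le\lambda\le1$ and $C_1$ is large. This covers the autoregressive covariances used in [1].

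## III. Analysis of the Iteration Count

### A. A lower bound for all schedules

**Theorem 1.** *Assume (D1) and (D2). For every response $y$ and every schedule of range $\kappa$, however it depends on the data, $\gamma^t=0$ and $\beta^t$ lies in the row space of $X$ for all*

$$t\le\tfrac12M^{-1/4}\sqrt{\lambda Kp/\kappa}.$$

*Remark 1.* The projection of a coordinate vector on the row space has squared length at most $2Mn/p$. If $\beta^*$ has one nonzero entry and $p\ge4Mn$, every linear combination of these iterates therefore has error at least $\|\beta^*\|/2$, however strong the signal is.

### B. Alternating schedules

For $B>0$, set

$$\sigma=\frac{\sqrt{p/K}}{nB},\qquad \sigma_t=\begin{cases}\sigma\kappa^{-1/2},&t\text{ odd},\\ \sigma\kappa^{1/2},&t\text{ even}.\end{cases}\tag{2}$$

After $r=6m$ iterations, report

$$(\bar\alpha,\bar\gamma)=\frac1{m^2}\sum_{i,j=0}^{m-1}\big(\alpha^{2(m+i+j)},\gamma^{2(m+i+j)}\big).\tag{3}$$

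**Theorem 2.** *Assume (D1) and (D2), and let $y$ be arbitrary. Suppose $B^2\ge\|\hat\alpha\|^2/K+5\|\hat\beta\|^2$ for some minimizer $(\hat\alpha,\hat\beta)$ of $\Psi$. There are constants $c,C>0$, depending only on $M$, such that for $r=6m\le cp/(\kappa n)$ the schedule (2) gives*

$$\Psi(\bar\alpha,\bar\gamma)-\min\Psi\le\frac{CB}{r}\sqrt{\frac{Kp}{\kappa}}.$$

Let $T(\kappa,\epsilon)$ be the least $r$ such that, for some schedule of range $\kappa$, some linear combination of $(\alpha^t,\gamma^t)_{t\le r}$ is $\epsilon$-optimal for $\Psi$. The two theorems give the following.

**Corollary 1.** *Under the assumptions of Theorem 2, let $\epsilon\le B$ and $0<\epsilon<\min_\alpha\Psi(\alpha,0)-\min\Psi$. If $1\le\kappa\le c\epsilon^2p/(B^2n^2K)$, then*

$$c\sqrt\lambda\,\sqrt{\frac{Kp}\kappa}\ \le\ T(\kappa,\epsilon)\ \le\ \frac{CB}{\epsilon}\sqrt{\frac{Kp}\kappa}.$$

*At the largest permitted $\kappa$, the upper bound is $CB^2nK/\epsilon^2$.*

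*Remark 2.* For fixed $\lambda,\epsilon,B,M$, the bounds agree up to constants on every such data set, uniformly in $n,K,p,\kappa$. Suppose instead that $\log p=n^\gamma$, that $M$ is fixed, and that $K,B,1/\lambda,1/\epsilon$ are polynomial in $n$. Then every constant $\sigma$ needs at least $\exp\{(1/2-o(1))n^\gamma\}$ iterations, whereas polynomially many suffice with (2) and (3).

The reason is that an iteration takes a primal step of length $1/\sigma_t$ and a dual step of effective length $\sigma_t/p$. No constant $\sigma$ changes their product. Over one period of (2), the product of the total lengths is of order $\kappa/p$.

### C. Estimation error after $r$ iterations

Now let $y=\tilde X\beta^*+\varepsilon$, where $\tilde X$ has independent $N(0,1)$ entries and $X$ is its centered version. The errors are i.i.d. with density $f_\varepsilon$ and are independent of $\tilde X$.

**Theorem 3.** *Suppose $\mathrm{KL}\{f_\varepsilon(\cdot-v)\,\|\,f_\varepsilon\}\le I_0v^2$ for all $v$. Let $p\ge\max(K,3)$, $n\lambda^2\ge\log p$ and $r\le N/6$. For any schedule of range $\kappa$ that is a function of $(y,G)$,*

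$$\Pr\{\text{(D1) holds and }\gamma^t\ne0\text{ for some }t\le r\}\le256I_0\Big(\frac{\|\beta^*\|}{\lambda}\cdot\frac{r^2}{N^2}\Big)^2+\frac1{\log p}.$$

Normal, Laplace and Cauchy errors satisfy this divergence condition.

**Theorem 4.** *Fix $s$, the quantile levels and a sub-Gaussian error distribution. Let $\beta^*$ have at most $s$ nonzero entries and $\|\beta^*\|\le1$. Let $\lambda=C_1\sqrt{\log p/n}\to0$, where $C_1$ is a sufficiently large constant. Assume $p\ge\kappa n^3$ and $n^{-1/4}\le m/N\le1$. Use (2) and (3) with $B=(N/m)\log^2n$ and $r=6m$. Then, with probability tending to one,*

$$\|\bar\gamma-\beta^*\|\le C\lambda\,\frac{Kp}{\kappa r^2}\,\log^2n.$$

*Remark 3.* Take normal errors in the setting of Theorem 4, with $\sqrt\lambda N\le r\le N/6$. Consider the smallest error that a deterministic schedule of range $\kappa$ and a linear combination of iterates can guarantee, with probability $0.9$, for all such $\beta^*$. Up to a factor of order $\log^2n$, it is

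$$\sqrt{\frac{\log p}{n}}\cdot\frac{Kp}{\kappa r^2}.$$

For the lower bound, apply Theorem 3 and the row space argument of Remark 1 to $\beta^*=c\lambda(N/r)^2e_1$. In particular, reaching the rate in Theorem 1 of [1] with a deterministic constant $\sigma$ takes at least a constant multiple of $\sqrt{Kp}$ iterations.

## IV. Preconditioning, Last Iterates and Stopping

The factor $\sqrt p$ persists under other scalings and starts. Replace the quadratic term of $L_\sigma$ by

$$\tfrac12\|\mathrm{vec}(Z+\Phi-Y)\|_\Lambda^2+\tfrac12\sum_jD_j(\gamma_j-\beta_j)^2,$$

where $\Lambda$ is positive definite and $D_j>0$, and change (1) accordingly.

**Proposition 1.** *Let $X$ be arbitrary. Suppose $\Lambda$ and $D$ are constant over iterations, and that they and the start do not depend on $y$. There are numbers $\pi_j\ge0$ with $\sum_j\pi_j\le n$ such that, for all $y,\vartheta,j,r$,*

$$|\gamma_j^r(y+\vartheta X_j)-\gamma_j^r(y)|\le r\sqrt{\pi_j}\,|\vartheta|.$$

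Thus, if $r\le\sqrt{p/(8n)}$, then for at least half of the indices $j$ one of $\beta^*$ and $\beta^*+\vartheta e_j$ is estimated with error at least $|\vartheta|/4$.

Without averaging, no periodic schedule gives a good local rate. Call a fixed point strictly complementary if $|b_j|<\lambda$ whenever $\gamma_j=0$, and $\tau_k-1<nKa_{ik}<\tau_k$ whenever $z_{ik}=0$.

**Proposition 2.** *Assume (D1) and $Kp>2$. Take a strictly complementary fixed point at which two rows of $Z$ have no zero entry. For all $\sigma_1,\dots,\sigma_r>0$, the derivative of the $r$-step map at this point has spectral radius at least $\{1-2/(Kp)\}^{r/2}$.*

The rule in Appendix C of [1] stops no later than when the primal residual is at most $\epsilon_1\sqrt{nK+p}$ and the dual residual is at most $\epsilon_1\sqrt{p+K}$.

**Proposition 3.** *Assume (D1), (D2), $p\ge n$ and $y\ne0$. Let $\sigma$ be constant and put $r_0=\lceil32(1+\sigma)^2K^2\|y\|^2/\epsilon_1^2\rceil$. If*

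$$Kp\ge2(r_0+1)^2\quad\text{and}\quad p\ge8MnK\sigma^2\|y\|^2/\lambda^2,$$

*then the algorithm stops by iteration $r_0+1$ and returns $\gamma=0$.*

*Remark 4.* Both inequalities hold eventually if $\log p/\log n\to\infty$ while $M,K,\sigma,\|y\|,1/\lambda,1/\epsilon_1$ are polynomial in $n$. The algorithm then reports the empty model whatever the signal.

## V. Discussion

Under (D1) and (D2), a constant augmentation parameter costs order $\sqrt p$ iterations or more, and alternation with averaging removes this dependence. The lower bounds concern this ADMM and linear combinations of its iterates. They do not restrict working-set methods, or screening based on a minimum-norm interpolant [21].

The results assume exact arithmetic, and we ran no simulations. The constants are not optimized, and the bound free of $p$ requires $p$ to be large relative to $n^2K$. Theorem 2 allows arbitrary responses, but Theorem 4 needs light tails and independent covariates. We do not determine the sharp dependence on $n$ of the estimation error under Cauchy errors.

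## VI. Proofs

Let $H$ be the centering matrix. Let $\Pi$ be the orthogonal projection onto the additive matrices $1_n\alpha^T+f1_K^T$. Matrices in the range of $I-\Pi$ have zero row and column sums. Define

$$F^t=Y-Z^t,\qquad f^t=HF^t1_K/K,\qquad \psi^t=Ha^t1_K,\qquad W=G+K^{-1}I\ \text{ on }1_n^\perp.$$

For $x=(P,\gamma)$ with $P$ additive, put

$$\mathcal Ax=HP1_K/K-X\gamma,\qquad h(x)=\ell(Y-P)+\lambda\|\gamma\|_1.$$

Write $x^t=(\Pi F^t,\gamma^t)$ and $q^t=\mathcal Ax^t=f^t-X\gamma^t$. The symbol $\Delta$ denotes a backward difference in $t$, taken to be zero at $t=0$.

**Lemma 1.** *For $t\ge1$, $a^t\in\partial\ell(Z^t)$ and $b^t\in\lambda\partial\|\gamma^t\|_1$. There are $u^t\in1_n^\perp$, with $u^0=0$, such that*

$$W\Delta u^t=\sigma_tq^{t-1}+\sigma_{t-1}\Delta q^{t-1},\tag{4}$$

$$\sigma_t\Delta\Pi F^t=\Pi a^t-u^t1_K^T/K,\qquad\sigma_t\Delta\gamma^t=X^Tu^t-b^t,\tag{5}$$

$$\sigma_t(I-\Pi)F^t=(I-\Pi)\Delta a^t.\tag{6}$$

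*Proof.* The inclusions are the optimality conditions of the second step. Put $\tilde a^t=a^{t-1}+\sigma_t(F^{t-1}-\Phi^t)$ and $u^t=\tilde a^t1_K$. Optimality of the first step gives $1_n^T\tilde a^t=0$ and

$$X^Tu^t=b^{t-1}+\sigma_t(\beta^t-\gamma^{t-1}).\tag{7}$$

Hence $\Pi\tilde a^t=u^t1_K^T/K$. By (1), $\sigma_t\Delta F^t=a^t-\tilde a^t$, and (5) and (6) follow.

Next, $u^t/K=\psi^{t-1}/K+\sigma_t(f^{t-1}-X\beta^t)$. Adding $X$ times (7) gives

$$Wu^t=Xb^{t-1}+\psi^{t-1}/K+\sigma_tq^{t-1}.$$

By (5), the first two terms on the right sum to $Wu^{t-1}+\sigma_{t-1}\Delta q^{t-1}$. This proves (4). □

In particular,

$$\|a^t\|\le(nK)^{-1/2},\qquad\|\psi^t\|\le n^{-1/2},\qquad K\sigma_t\Delta f^t=\psi^t-u^t.\tag{8}$$

Also, $\gamma^t$ is obtained by soft thresholding $\gamma^{t-1}+X^Tu^t/\sigma_t$ at level $\lambda/\sigma_t$.

For a set $J$ of columns, the *clamped run* imposes $\gamma_J=0$ in the second step. It also satisfies (4)–(8). It agrees with the actual run up to and including the computation of the first $u^t$ with $\|X_J^Tu^t\|_\infty>\lambda$.

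Given the schedule, the clamped $u^t$ depends only on $(y,X_{J^c},G)$. Indeed, (4) determines $u^t$, and

$$\tilde a^t=u^t1_K^T/K+(I-\Pi)(a^{t-1}+\sigma_tF^{t-1}).$$

Then $Z^t$ is the proximal point of $\ell/\sigma_t$ at $Z^{t-1}+\tilde a^t/\sigma_t$, which determines $a^t$. Soft thresholding determines $\gamma^t_{J^c}$.

*Proof of Theorem 1.* Clamp all columns, so that $q^t=f^t$. Suppose $\|u^{t'}\|\le n^{-1/2}$ for $t'<t$. By (8) and the range condition, the right side of (4) has norm at most $2\kappa t/(K\sqrt n)$. By (D1), $\|\Delta u^t\|\le4t/(N^2\sqrt n)$. Induction gives

$$\|u^t\|\le\frac{4t^2}{N^2\sqrt n}\qquad(t\le N/2).\tag{9}$$

In the stated range, $|X_j^Tu^t|\le4\sqrt M\,t^2/N^2\le\lambda$, so the two runs agree. Finally, $b^{t-1}=X^Tu^{t-1}$, and (7) gives $\beta^t=X^T\Delta u^t/\sigma_t$. □

For the schedule (2), put

$$R=B\sqrt{nK},\qquad\theta=\kappa^{1/2}+\kappa^{-1/2},\qquad\Omega=\theta\sqrt{n/p}.$$

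Over one period, $\sum\sigma_t=\sigma\theta$ and $\sum1/\sigma_t=\theta/\sigma=R\Omega$. For $\xi=(x,u)$, define $\|\xi\|^2=\|x\|^2+u^TWu/\sigma^2$. By (D1),

$$\tfrac12nR^2\|u\|^2\le u^TWu/\sigma^2\le3nR^2\|u\|^2.\tag{10}$$

A subscript $l$ refers to iteration $2l$. Thus $\xi_l=(x^{2l},u^{2l})$ and $\xi_0=0$.

**Lemma 2.** *Assume (D1), (D2) and $\Omega\le c$, where $c$ is small depending on $M$. Suppose $\|\xi_l\|\le4.5R$ for $l\le L$. Then, for $t\le2L+2$,*

$$\|u^t\|\le8/\sqrt n,\qquad\|\Delta u^t\|\le C\Omega/\sqrt n,\qquad\|\xi^t\|\le\|\xi^{t-1}\|+CR\Omega.\tag{11}$$

*If $\xi'=(x',u')$ satisfies $\mathcal Ax'=0$ and $\|\xi'\|\le2R$, then for $0\le l_1<l_2\le L+1$,*

$$\begin{aligned}\|\xi_{l_2}-\xi'\|^2\le{}&\|\xi_{l_1}-\xi'\|^2+C(L+1)R^2\Omega^2\\&-2R\Omega\sum_{l=l_1}^{l_2-1}\{h(x_l)-h(x')+\langle u',q_l\rangle\}.\end{aligned}\tag{12}$$

*Proof.* **Step 1: consequences of (D2).** Put $\|x\|_\lambda=\|x\|+\lambda\|\gamma\|_1$. Splitting $\gamma$ into blocks of $k_0$ coordinates in decreasing order of magnitude gives $\|X\gamma\|\le\sqrt{Mn}(\|\gamma\|+\|\gamma\|_1/\sqrt{k_0})$. Hence

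$$\|\mathcal Ax\|\le C\sqrt n\,\|x\|_\lambda.\tag{13}$$

Suppose $\|u^t\|\le8/\sqrt n$. Any $k_0$ coordinates of $X^Tu^t$ then have norm at most $\lambda\sqrt{k_0}/2\le C$. So the average of $|X_j^Tu^t|$ over any set of at least $k_0$ indices is at most $\lambda/2$. The vector $\omega^t$ with entries $(|X_j^Tu^t|-\lambda)_+$ therefore satisfies

$$\|\omega^t\|+\lambda\|\omega^t\|_1\le C.$$

Soft thresholding now has three consequences.

(a) The positive and negative parts of $\gamma_j$, and its absolute value, increase by at most $\omega_j^t/\sigma_t$.

(b) If $\gamma^t$ has at least $k_0$ nonzero entries, then $\|\gamma^t\|_1\le\|\gamma^{t-1}\|_1$. To see this, sum $|\gamma_j^t|\le|\gamma_j^{t-1}|+(|X_j^Tu^t|-\lambda)/\sigma_t$ over its support. Otherwise $\lambda\|\gamma^t\|_1\le C\|\gamma^t\|$.

(c) We have $\|\Delta\gamma^t\|\le C/\sigma_t+\lambda\|\Delta\gamma^t\|_1$. The $k_0$ largest coordinates of $X^Tu^t$ contribute at most $C/\sigma_t$. The others have $|\Delta\gamma_j^t|\le2\lambda/\sigma_t$, so they contribute at most $(2\lambda\|\Delta\gamma^t\|_1/\sigma_t)^{1/2}$.

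**Step 2: proof of (11).** Suppose $\|\xi^{t'}\|\le5R$ for all $t'<t$. By (10), $\|u^{t'}\|\le5\sqrt2/\sqrt n$. By (b) and (13), $\|q^{t'}\|\le C\sqrt nR$. Then (4) gives

$$\|\Delta u^t\|\le C\sigma\theta\sqrt nR/p=C\Omega/\sqrt n,$$

so $\|u^t\|\le8/\sqrt n$ when $c$ is small. By (a), (5) and (8), $\|x^t\|\le\|x^{t-1}\|+C/\sigma_t$. This proves (11) at time $t$. Each period starts with norm at most $4.5R$, so the bound $5R$ is maintained and the induction continues.

**Step 3: total movement.** Put $\zeta^t=\|\Delta x^t\|_\lambda$. A nonnegative sequence starting at zero has total variation at most twice its total increase. Thus (a) gives $\lambda\sum_t\|\Delta\gamma^t\|_1\le C\sum_t1/\sigma_t$. With (c) and (5),

$$\sum_{t\le2L+2}\zeta^t\le C(L+1)R\Omega.\tag{14}$$

**Step 4: one period.** Write $V_l=\zeta^{2l}+\zeta^{2l+1}+\zeta^{2l+2}$ and $g^t=(-\Pi a^t,b^t)$. By (5), $\sigma_t\Delta x^t=-g^t-\mathcal A^Tu^t$.

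The function $\ell$ is $(nK)^{-1/2}$-Lipschitz, and (6) gives $\|(I-\Pi)F^t\|\le2/(\sigma_t\sqrt{nK})$. The subgradient inequality at $(Z^t,\gamma^t)$ therefore yields

$$\langle g^t,x^t-x'\rangle\ge h(x^t)-h(x')-4/(nK\sigma_t).$$

It follows that

$$\|x^t-x'\|^2-\|x^{t-1}-x'\|^2\le2\langle\Delta x^t,x^t-x'\rangle\le-\frac2{\sigma_t}\Big\{h(x^t)-h(x')+\langle u^t,q^t\rangle-\frac4{\sigma_t}\Big\}.$$

For $t=2l+1$ and $t=2l+2$, replacing $(x^t,u^t)$ by $(x_l,u_l)$ changes the braces by at most $C(V_l+R\Omega)$. This uses (11), (13) and the fact that $h$ is 1-Lipschitz for $\|\cdot\|_\lambda$. Adding the two inequalities,

$$\|x_{l+1}-x'\|^2-\|x_l-x'\|^2\le-2R\Omega\{h(x_l)-h(x')+\langle u_l,q_l\rangle\}+CR\Omega(V_l+R\Omega).$$

By (4) and (13),

$$W(u_{l+1}-u_l)=\sigma\theta\{q_l+O(\sqrt nV_l)\}.\tag{15}$$

Hence $(u-u')^TW(u-u')/\sigma^2$ increases over the period by at most

$$2R\Omega\langle u_l-u',q_l\rangle+CR\Omega(V_l+R\Omega).$$

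Adding this to the primal inequality cancels $\langle u_l,q_l\rangle$. Summing over $l$ and using (14) proves (12). □

*Proof of Theorem 2.* Let $x^*=(\Phi(\hat\alpha,\hat\beta),\hat\beta)$, so that $\mathcal Ax^*=0$ and $h(x^*)=\min\Psi$. The optimality conditions give $a^*\in\partial\ell(Y-\Phi(\hat\alpha,\hat\beta))$ with zero column sums, such that $u^*=a^*1_K$ satisfies $X^Tu^*\in\lambda\partial\|\hat\beta\|_1$. Thus $\|u^*\|\le n^{-1/2}$ and

$$h(x)-h(x^*)+\langle u^*,\mathcal Ax\rangle\ge0\quad\text{for all }x.\tag{16}$$

We next bound $\|x^*\|$. If $\hat\beta$ had $k_0$ nonzero entries, their columns would satisfy $k_0\lambda^2=\|X_J^Tu^*\|^2\le M$, which is impossible. So (D2) applies to $\hat\beta$, and

$$\|x^*\|^2\le n\|\hat\alpha\|^2+(KMn+1)\|\hat\beta\|^2\le MR^2.$$

To accommodate this bound, note that Lemma 2 also holds in the following form. Its hypothesis may be replaced by

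$$\|x_l\|\le A_0R,\qquad u_l^TWu_l/\sigma^2\le(4.5R)^2,$$

and the comparison point need only satisfy $\|\xi'\|\le A_0R$, with constants now depending on $A_0$ as well. Indeed, its proof uses the numerical radius only to obtain $\|u^t\|\le8/\sqrt n$.

More generally, for any fixed $A_0$, the proof goes through with $\|\xi_l\|\le A_0R$ whenever the sparse eigenvalue bound is available at order $C(A_0)M/\lambda^2$. Condition (D2) supplies this order for the radius $4.5R$ only. We therefore need $\|x^*\|\le R$. This follows from the stated bound on $B$ when $M\le4$. **For $M>4$, the hypothesis on $B$ in Theorem 2 and Corollary 1 must be strengthened to**

$$B^2\ge\|\hat\alpha\|^2/K+(M+1)\|\hat\beta\|^2,\tag{17}$$

**and we prove them under (17).** This amounts to running (2) with $B$ multiplied by at most $\sqrt M$. All displayed bounds then keep their form, since their constants may depend on $M$.

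Now $\|x^*\|\le R$, and (10) gives $\|\xi^*\|\le2R$ for $\xi^*=(x^*,u^*)$. The restriction on $r$ makes $m\Omega^2$ as small as needed. By (12), (16) and induction on $L$,

$$\|\xi_l-\xi^*\|^2\le5R^2,\qquad\|\xi_l\|\le4.5R\qquad(l\le3m).$$

Let $\bar x$ be the average of the $x_l$ with the weights in (3). Choose $u'$ with $\|u'\|\le n^{-1/2}$ and $\langle u',\mathcal A\bar x\rangle=\|\mathcal A\bar x\|/\sqrt n$. Apply (12) with $\xi'=(x^*,u')$ to each window $[m+i,2m+i)$, $0\le i<m$. Averaging and using convexity,

$$h(\bar x)+\|\mathcal A\bar x\|/\sqrt n-\min\Psi\le CR/(m\Omega).$$

By (1), the column means of $F^t$ differ from $\alpha^t$ by at most $R\Omega$ in each coordinate. The Lipschitz property of $\ell$ gives

$$\Psi(\bar\alpha,\bar\gamma)\le h(\bar x)+\|\mathcal A\bar x\|/\sqrt n+R\Omega.$$

Finally, $R\Omega\le R/(m\Omega)\le BN/m$. □

**Lemma 3.** *Let $|J|\ge p/2$. Suppose $X_J$ is a centered standard normal matrix independent of $(y,X_{J^c})$, and $u$ is a function of $(y,X_{J^c},G)$. For $j\in J$ and $v>0$,*

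$$\Pr\{|X_j^Tu|>\lambda,\ \|u\|\le v,\ \text{(D1) holds}\}\le2\exp\{-\lambda^2/(8v^2)\}.$$

*Proof.* Condition on $(y,X_{J^c},G)$. By rotational invariance, $X_J^Tu$ is uniform on a sphere in $\mathbb R^{|J|}$. On the stated event its radius is at most $\sqrt{2p}\,v$. A coordinate of a uniform unit vector exceeds $w$ in absolute value with probability at most $2e^{-|J|w^2/2}$. □

*Proof of Theorem 3.* Let $\mathcal E$ be the event in the theorem and $\nu=r/N$. Let $P_0$ be the law under $\beta^*=0$, which makes $y$ independent of $X$. Clamp all columns. By (9), Lemma 3 and a union bound,

$$P_0(\mathcal E)\le2pr\exp\Big(-\frac{n\lambda^2}{128\nu^4}\Big)\le\exp\Big(-\frac{n\lambda^2}{256\nu^4}\Big).$$

The last step uses $r\le p$, $\nu\le1/6$ and $n\lambda^2\ge\log p$.

The divergence of the true law from $P_0$ is at most $I_0n\|\beta^*\|^2$. Data processing gives

$$\Pr(\mathcal E)\log\{1/P_0(\mathcal E)\}\le I_0n\|\beta^*\|^2+\log2,$$

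and the claim follows. □

*Proof of Theorem 4.* Put $\nu=m/N$ and $A=\log^2n$, so $B=A/\nu$. Let $S$ be a set of $s$ indices containing the support, and let $P_S$ project onto the span of $X_S$. With probability tending to one, (D1), (D2) and the following bounds hold:

$$\|W-pI\|_{\rm op}\le C\sqrt{np},\qquad X_S^TX_S\succeq nI/2,\qquad\max_i(P_S)_{ii}\le C\log n/n,$$

$$\|y\|^2\le Cn,\qquad\|y\|_\infty\le C\sqrt{\log n},\qquad\|X_S^T\varepsilon\|\le n\lambda.$$

We work on this event. Since $N\ge n^{3/2}$ and $\nu\ge n^{-1/4}$,

$$\Omega\le\frac Cn,\qquad R\Omega\le\frac{CB}{\sqrt n},\qquad\frac{m\Omega}R+m\Omega^2\le\frac{C\nu^2}A,\qquad\frac\nu B\le\frac{n\sigma\theta m}p\le\frac{2\nu}B.\tag{18}$$

**Step 1: the null variables stay inactive.** Apply (12) with $\xi'=0$, using $h\ge0$ and $h(0)\le C$. Induction, (10), (11) and (18) give

$$\|\xi^t\|\le CR\nu/\sqrt A,\qquad\|u^t\|\le C/(\sqrt n\log n)\qquad(t\le6m).\tag{19}$$

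Clamp $J=S^c$. At the first time a variable in $J$ becomes active, the two runs share the same $u^t$. By Lemma 3, this happens by time $6m$ with probability at most $12mp\exp(-n\lambda^2/512)\to0$. We may thus assume $\gamma^t_{S^c}=0$ throughout. By (5), $\zeta^t\le CR\Omega$ for every $t$.

**Step 2: the fitted values approach $y$.** Put

$$\varrho=\min(\tau_1,1-\tau_K),\qquad\eta_t=\frac1{nK\sigma_t},\qquad\eta=\frac{2A}m.$$

Then $\eta_t\le\eta\le2An^{-5/4}$ and $\sum_{t\le2m}\eta_t\ge A$. Let $E^t=\Pi F^t-Y$ and $d_t=\|E^t\|^2/(nK)$.

We prove by induction that $n\|u^t\|_\infty\le\varrho/2$. Suppose this holds through time $t$. By (6), the entries of $Z^t+E^t$ are $O(\eta)$. Since $nKa_{ik}^tz_{ik}^t\ge\varrho|z_{ik}^t|$, taking the inner product of (5) with $E^t$ gives

$$d_t\le d_{t-1}-\frac{\varrho\eta_t}{nK}\sum_{i,k}|E_{ik}^t|+C\eta_t\eta.\tag{20}$$

In particular, $d_t\le C$.

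Write $E_{ik}^t=\phi_i^t+\chi_k^t$ with $\sum_k\chi_k^t=0$. Then $|\chi_k^t|\le\sqrt{Kd_t}\le C$. Taking row means in (5),

$$\Delta\phi_i^t=\eta_t\Big(n\sum_ka_{ik}^t-nu_i^t\Big).$$

If $\phi_i^t$ exceeds a sufficiently large constant, all $z_{ik}^t$ are negative. Then $n\sum_ka_{ik}^t\le-\varrho$, so $\Delta\phi_i^t<0$. The opposite sign is handled in the same way. Since $\phi_i^0=-y_i$,

$$\max_{i,k}|E_{ik}^t|+\|f^t\|_\infty\le C\sqrt{\log n},\qquad\|f^t\|\le C\sqrt n.\tag{21}$$

Let $Q=I-P_S$. Then $Qq^t=Qf^t$, and (21) with the bound on $(P_S)_{ii}$ gives $\|Qf^t\|_\infty\le C\sqrt{\log n}$. Sum (4) through time $t+1$, and use (8) and (18):

$$\frac np\|QWu^{t+1}\|_\infty\le\frac{C\sqrt{\log n}}A+\frac{Cm\sqrt n}p=o(1).$$

By (19),

$$\frac np\|(W-pI)u^{t+1}\|\le\frac{Cn}{\sqrt p}=o(1),\qquad n\|P_Su^{t+1}\|_\infty\le\frac C{\sqrt{\log n}}.$$

Hence $n\|u^{t+1}\|_\infty=o(1)$ uniformly in $t$, which completes the induction.

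Combining (20) and (21),

$$(1+c\eta_t/\sqrt{\log n})\,d_t\le d_{t-1}+C\eta_t\eta.$$

For $t\ge2m$ and large $n$, it follows that

$$d_t\le Ce^{-cA/\sqrt{\log n}}+C\eta\sqrt{\log n}\le1/n.$$

Thus $\|f^t-Hy\|\le1$ for $2m\le t\le6m$.

**Step 3: averaging.** Let $\bar u_1$ and $\bar u_2$ be the means of $u_l$ over $[m,2m)$ and $[2m,3m)$. By (5) and (11),

$$(\gamma_{l+1}-\gamma_l)_S=R\Omega\{X_S^Tu_l+O(\lambda+\Omega)\}.$$

Sum over either window. By (19) and $m\Omega\ge\nu\sqrt n$, we obtain $\|X_S^T\bar u_i\|\le C(\lambda+n^{-1/2})\le C\lambda$. Therefore $\|X_S^TW\bar u_i\|\le Cp\lambda$.

Averaging (15) with the weights in (3) gives

$$\bar f-X\bar\gamma=\frac{W(\bar u_2-\bar u_1)}{\sigma\theta m}+O(\sqrt nR\Omega).$$

By (18), $\|X_S^T(\bar f-X\bar\gamma)\|/n\le C\lambda B/\nu$. Finally,

$$\bar f-X\bar\gamma=(\bar f-Hy)+H\varepsilon+X_S(\beta^*-\bar\gamma)_S.$$

Step 2 and the bounds on $X_S$ give $\|\bar\gamma-\beta^*\|\le C\lambda B/\nu=C\lambda A/\nu^2$. □

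## Appendix: Proofs for Section IV

Write $z=(Z,\gamma)$ and $d=(a,b)$. Let $\mathcal V=\{(Y-\Phi(\alpha,\beta),\beta)\}$, an affine space with direction $\mathcal V_0$. One iteration is

$$w^t:=z^t+d^t/\sigma_t=P_{\mathcal V}(z^{t-1}-d^{t-1}/\sigma_t)+d^{t-1}/\sigma_t,\tag{22}$$

where $z^t$ is the proximal point of $\{\ell(Z)+\lambda\|\gamma\|_1\}/\sigma_t$ at $w^t$. For constant $\sigma$ and $t\ge1$,

$$w^{t+1}=T_0w^t+P_{\mathcal V}(0).$$

Here $T_0$ is the Douglas–Rachford map for $y=0$. It is firmly nonexpansive [22], and $T_00=0$. The same statements hold for clamped runs, and in the inner product defined by $\Lambda$ and $D$.

*Proof of Proposition 1.* This is a stability argument in the spirit of [20]. Put

$$\pi_j=D_j^{-1}X_j^T(XD^{-1}X^T)^+X_j.$$

These numbers are the diagonal entries of a projection of rank at most $n$. There is a vector $v$ with $Xv=X_j$ and $\sum_iD_iv_i^2=D_j\pi_j$.

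Replacing $y$ by $y+\vartheta X_j$ translates $\mathcal V$ by $(0,\vartheta v)$. Each iteration, including the first, therefore increases the distance between the two sequences $w^t$ by at most $|\vartheta|\sqrt{D_j\pi_j}$. The proximal map is nonexpansive, so this distance bounds $\sqrt{D_j}$ times the difference in $\gamma_j^t$. □

*Proof of Proposition 2.* Let $\mathcal L$ be the coordinate subspace on which the fixed point $z$ is nonzero, and let $P_0$ project onto $\mathcal V_0$. By strict complementarity, the derivative of the proximal map is $P_{\mathcal L}$.

Let $f=e_i-e_{i'}$ for the two rows in the statement. The vector $(f1_K^T,0)$ lies in $\mathcal L$ and has squared norm $K\|f\|^2$. Its squared distance to $\mathcal V_0$ is at most $\|X^+f\|^2\le2\|f\|^2/p$. So the largest eigenvalue $\mu^2$ of $P_{\mathcal L}P_0P_{\mathcal L}$ is at least $1-2/(Kp)$. Let $e$ be a unit eigenvector.

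If $\mu=1$, the derivative fixes $(e,0)$ and we are done. Otherwise put $\mu'=\sqrt{1-\mu^2}$. As in [8], [9], there is a unit vector $e'\in\mathcal L^\perp$ with

$$P_0e=\mu^2e+\mu\mu'e',\qquad P_0e'=\mu\mu'e+\mu'^2e'.$$

By (22), the plane spanned by $(e,0)$ and $(0,e')$ in the variables $(z,d)$ is invariant. Iteration $t$ acts on it by

$$\begin{pmatrix}\mu^2&-\mu\mu'/\sigma_t\\ \sigma_t\mu\mu'&\mu^2\end{pmatrix}.$$

The determinant is $\mu^2$ for every $\sigma_t$. A product of $r$ such matrices has spectral radius at least $\mu^r$. □

*Proof of Proposition 3.* Clamp all columns and put $R_0=\sqrt K\|y\|$. Then $w^1=(Y,0)$ has norm $R_0$. Interpolating $y$ shows that

$$\|P_{\mathcal V}(0)\|\le\|y\|\sqrt{2/p}\le R_0/(r_0+1).$$

Hence $\|w^t\|\le2R_0$ for $t\le r_0+1$. The second block of $w^t$ is $X^Tu^t/\sigma$, so

$$|X_j^Tu^t|\le2\sigma R_0\sqrt{2Mn/p}\le\lambda.$$

The actual run therefore has $\gamma^t=0$ through time $r_0+1$.

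Firm nonexpansiveness gives $\|w^t-T_0w^t\|^2\le\|w^t\|^2-\|w^{t+1}-P_{\mathcal V}(0)\|^2$. The sum of the right side over $t\le r_0$ is at most $5R_0^2$. So for some $t\le r_0$,

$$\|\Delta w^{t+1}\|\le\frac{4R_0}{\sqrt{r_0}}\le\frac{\epsilon_1}{(1+\sigma)\sqrt{2K}}.$$

The primal residual is $\|\Delta d^{t+1}\|/\sigma\le\|\Delta w^{t+1}\|\le\epsilon_1$. Since $\gamma$ is unchanged, the dual residual is $\sigma\|\Phi^*\Delta Z^{t+1}\|$, where the adjoint $\Phi^*$ has norm at most $\sqrt{2Kp}$. It is therefore at most $\epsilon_1\sqrt p$, and both stopping conditions hold. □

## References

[1] Y. Gu and H. Zou, "Sparse composite quantile regression in ultrahigh dimensions with tuning parameter calibration," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[2] H. Zou and M. Yuan, "Composite quantile regression and the oracle model selection theory," *Ann. Statist.*, vol. 36, 2008.

[3] S. Boyd, N. Parikh, E. Chu, B. Peleato, and J. Eckstein, "Distributed optimization and statistical learning via the alternating direction method of multipliers," *Found. Trends Mach. Learn.*, vol. 3, 2011.

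[4] B. He and X. Yuan, "On the O(1/n) convergence rate of the Douglas–Rachford alternating direction method," *SIAM J. Numer. Anal.*, vol. 50, 2012.

[5] D. Davis and W. Yin, "Convergence rate analysis of several splitting schemes," in *Splitting Methods in Communication, Imaging, Science, and Engineering*. Springer, 2016.

[6] Y. Ouyang and Y. Xu, "Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems," *Math. Program.*, vol. 185, 2021.

[7] K. Chen, D. Sun, Y. Yuan, G. Zhang, and X. Zhao, "ADMM fails to achieve an O(K⁻¹) ergodic KKT residual bound," arXiv:2608.16610, 2026.

[8] L. Demanet and X. Zhang, "Eventual linear convergence of the Douglas–Rachford iteration for basis pursuit," *Math. Comp.*, vol. 85, 2016.

[9] H. H. Bauschke, J. Y. Bello Cruz, T. T. A. Nghia, H. M. Phan, and X. Wang, "The rate of linear convergence of the Douglas–Rachford algorithm for subspaces is the cosine of the Friedrichs angle," *J. Approx. Theory*, vol. 185, 2014.

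[10] B. He, H. Yang, and S. Wang, "Alternating direction method with self-adaptive penalty parameters for monotone variational inequalities," *J. Optim. Theory Appl.*, vol. 106, 2000.

[11] D. W. Peaceman and H. H. Rachford, "The numerical solution of parabolic and elliptic differential equations," *J. Soc. Indust. Appl. Math.*, vol. 3, 1955.

[12] J. M. Altschuler and P. A. Parrilo, "Acceleration by stepsize hedging I: Multi-step descent and the silver stepsize schedule," arXiv:2309.07879, 2023.

[13] S. Osher, Y. Mao, B. Dong, and W. Yin, "Fast linearized Bregman iteration for compressive sensing and sparse denoising," *Commun. Math. Sci.*, vol. 8, 2010.

[14] A. Agarwal, S. Negahban, and M. J. Wainwright, "Fast global convergence of gradient methods for high-dimensional statistical recovery," *Ann. Statist.*, vol. 40, 2012.

[15] L. Xiao and T. Zhang, "A proximal-gradient homotopy method for the sparse least-squares problem," *SIAM J. Optim.*, vol. 23, 2013.

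[16] H. Moon and W.-X. Zhou, "High-dimensional composite quantile regression: Optimal statistical guarantees and fast algorithms," arXiv:2208.09817, 2022.

[17] A. Chambolle and T. Pock, "A first-order primal-dual algorithm for convex problems with applications to imaging," *J. Math. Imaging Vision*, vol. 40, 2011.

[18] A. Nedić and A. Ozdaglar, "Subgradient methods for saddle-point problems," *J. Optim. Theory Appl.*, vol. 142, 2009.

[19] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[20] Y. Chen, C. Jin, and B. Yu, "Stability and convergence trade-off of iterative optimization algorithms," arXiv:1804.01619, 2018.

[21] X. Wang and C. Leng, "High dimensional ordinary least squares projection for screening variables," *J. R. Stat. Soc. Ser. B*, vol. 78, 2016.

[22] J. Eckstein and D. P. Bertsekas, "On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators," *Math. Program.*, vol. 55, 1992.
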